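# The Real Critical Points of the Epipolar Cost on the Essential Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Essential matrix estimation is commonly posed as the minimization of the algebraic epipolar error over the manifold of normalized essential matrices. We determine how many real critical points this cost can have. We count $E$ and $-E$ as one point and assume that all critical points are nondegenerate, as they are for generic data with at least ten correspondences. The possible numbers are then exactly $12,14,16,\dots,220$. Each occurs on an open set of data once the number of correspondences is large enough, and both extremes occur for noise-free data. The upper bound was found by Nakano using computer algebra. We prove that it is attained, so all complex critical points can be real. The example is a clustered scene in front of two cameras in pure forward translation, and its cost has at least 27 local minima besides the true solution. The lower bound is topological, and it is attained by data on which we impose no visibility constraints.

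## 1. Introduction

Since the work of Longuet-Higgins (1981), the relative pose of two calibrated cameras has been recovered by fitting an essential matrix to point correspondences. For five generic correspondences there are ten complex solutions (Demazure, 1988), and all ten can be real (Faugeras and Maybank, 1990). With more data one minimizes a least squares cost, for instance by the Newton-type methods on manifolds of Ma et al. (2001) and Helmke et al. (2007). Helmke et al. remark that topology forces their cost to have saddle points, and that these attract the unmodified Newton iteration. This suggests a question: how many critical points must the cost have, and how many can it have?

The closest earlier result is due to Nakano (2022). He found by computer algebra that the optimality conditions have at most 220 real solutions, and studied the minima experimentally. To our knowledge, neither the sharpness of this bound nor the least possible number has been established. For the simpler problem of finding the essential matrix nearest to a given generic matrix, there are six critical points, all real (Drusvyatskiy et al., 2017). Local minima of related costs in structure from motion were studied by Chiuso et al. (2000) and Vedaldi et al. (2007).

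In this paper we answer the question for costs with nondegenerate critical points, when the number of correspondences may be large. The number of critical pairs $\pm E$ can be any even number from 12 to 220, and no other. Both extremes are reached by noise-free data. Realizing them is the main difficulty, since costs that come from correspondences span only 36 of the 45 dimensions of quadratic forms. We start from very symmetric, degenerate costs and perturb them on several scales. Kozhasov (2018) used a similar strategy to make all eigenvectors of a symmetric tensor real. None of our proofs depends on machine computation.

Section 2 formulates the problem and describes the costs that data can produce. Section 3 derives the two bounds and shows that no even value between two attained values is skipped. The extremal examples and the main theorem are in Section 4, and Section 5 concludes. The Appendix gives a geometric proof of Nakano's bound in the form that we need.

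## 2. Problem Formulation

Let $E_0=\operatorname{diag}(1,1,0)$. The essential manifold is the compact five-dimensional manifold

$$\mathcal E=\{UE_0V^\top \mid U,V\in SO_3\}$$

of matrices with singular values $1,1,0$. Given correspondences $x_i,y_i\in\mathbb R^2\times\{1\}$, the cost is

$$f:\mathcal E\to\mathbb R,\qquad f(E)=\frac1{2n}\sum_{i=1}^n (x_i^\top Ey_i)^2. \tag{1}$$

The data are *noise-free* if $f$ has a zero. Since $f$ is even, its critical points come in pairs $\pm E$. For an even Morse function on $\mathcal E$, let $N_k$ be the number of critical pairs of index $k$. We call $(N_0,\dots,N_5)$ its *type* and put $N=\sum N_k$. The type is unchanged by even perturbations that are small in the $C^2$ norm.

For $x,y\in\mathbb R^3$ put $\phi_{x,y}(E)=(x^\top Ey)^2$. Let $\mathcal K$ be the convex cone generated by these forms and $\mathcal W$ their span. If $r_1,r_2,r_3$ denote the rows of $E$, then $\mathcal W$ is spanned by the forms $r_i^\top Sr_j$ with $S$ symmetric, so $\dim\mathcal W=36$. A linear functional $\Lambda$ on $\mathcal W$ is determined by the biquadratic form $\Lambda(\phi_{x,y})$.

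We write $[F]$ for the polynomial $x^\top Fy$. It is irreducible when $F\in\mathcal E$. Let $\mathcal K_0$ be the cone generated by the $\phi_{x,y}$ with $x^\top E_0y=0$. It lies in the space $\mathcal W_0$ of forms in $\mathcal W$ whose gradient in $\mathbb R^{3\times3}$ vanishes at $E_0$.

**Lemma 2.1.** *Let $Q\in\mathcal W$ be a Morse function on $\mathcal E$. For all sufficiently large $n$ there is a nonempty open set of data whose costs are Morse of the same type as $Q$. If $Q\in\mathcal K_0$, this set contains noise-free data.*

**Proof:** The form $\|E\|^2$ is constant on $\mathcal E$. It is proportional to the mean of $\phi_{x,y}$ over two unit spheres, and hence is interior to $\mathcal K$. After adding a multiple of it, we may assume that $Q$ is a finite sum of forms $\phi_{x,y}$. Perturb the third coordinates of $x$ and $y$ to be nonzero, which leaves $x^\top E_0y$ unchanged. Scaling them to one gives a weighted cost. Approximate the normalized weights by fractions $n_i/n$, and repeat the $i$-th correspondence $n_i$ times. □

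We also need an interior point of $\mathcal K_0$. Define

$$H_0=\tfrac12(E_{12}-E_{21})^2+\tfrac14(E_{12}+E_{21})^2+\tfrac14(E_{11}-E_{22})^2+\tfrac12(E_{13}^2+E_{23}^2).$$

The form $Q_0=H_0+|r_3|^2$ is positive semidefinite with kernel $\mathbb RE_0$.

**Lemma 2.2.** *The form $Q_0$ is an interior point of $\mathcal K_0$ relative to $\mathcal W_0$.*

**Proof:** Take $x=(\cos\varphi,\sin\varphi,s)$ and $y=(-\sin\varphi,\cos\varphi,t)$. Here $\varphi$ is uniform, $s$ and $t$ are centered Gaussians of variances $1$ and $1/2$, and all three are independent. Expanding the square shows that the mean of $\phi_{x,y}$ is $Q_0/2$.

Suppose that a functional is nonnegative on $\mathcal K_0$ and vanishes at $Q_0$. Its biquadratic form vanishes at all these $(x,y)$, and hence on the quadric $[E_0]=0$. It therefore equals $[E_0][F]$ for some $F$. So the functional is $Q\mapsto\frac12DQ(E_0)F$, which vanishes on $\mathcal W_0$. Thus no hyperplane of $\mathcal W_0$ supports $\mathcal K_0$ at $Q_0$. □

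## 3. Critical Points on the Essential Manifold

### 3.1. Geometry of the Essential Manifold

We use a description of $\mathcal E$ due to Fløystad et al. (2018). Identify $\mathbb R^4$ with the quaternions. Let $\rho$ be the linear map on symmetric $4\times4$ matrices for which $2\rho(pp^\top)$ is the matrix of $z\mapsto pz\bar p$ on the imaginary quaternions.

This map is an isometry from the traceless symmetric matrices onto $\mathbb R^{3\times 3}$. It is equivariant for the double cover $SO_4\to SO_3\times SO_3$. It maps diagonal matrices onto diagonal matrices, and it sends $\operatorname{diag}(1,0,0,-1)$ to $E_0$. Hence

$$\mathcal E=\{\rho(pp^\top-qq^\top)\}=\{\rho(pq^\top+qp^\top)\}, \tag{2}$$

where $p,q$ range over the orthonormal pairs in $\mathbb R^4$. By the first description, $\mathcal E/\{\pm1\}$ is the space of unordered pairs of orthogonal lines in $\mathbb R^4$.

**Lemma 3.1.** *Let $A=\sum\sigma_aw_az_a^\top$ be a singular value decomposition with distinct singular values, in any order. Then $w_1z_1^\top-w_2z_2^\top$ is a nondegenerate critical point of $\operatorname{tr}(A^\top E)$ on $\mathcal E$.*

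**Proof:** We may take $A$ diagonal. The differences of the eigenvalues of $\rho^{-1}(A)$ are of the form $\pm\sigma_a\pm\sigma_b$ with $a\ne b$, so they are nonzero. On an isospectral manifold, the inner product with a symmetric matrix with simple spectrum is Morse, and its critical points are the matrices commuting with that matrix (Brockett, 1991). □

### 3.2. Lower and Upper Bounds

**Theorem 3.1.** *If $Q\in\mathcal W$ is Morse, then $N$ is even and*

$$(N_0,\dots,N_5)\ge(1,2,3,3,2,1)$$

*componentwise. In particular, $N\ge12$.*

**Proof:** Sending $\pm\rho(S)$ to the range of $S$ makes $\mathcal E/\{\pm1\}$ a bundle over the Grassmannian of planes in $\mathbb R^4$. It is the projectivization of the rank two bundle of traceless symmetric endomorphisms of the plane. By the Leray–Hirsch theorem, its Poincaré polynomial modulo 2 is

$$(1+t)(1+t+2t^2+t^3+t^4)=1+2t+3t^2+3t^3+2t^4+t^5.$$

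The Morse inequalities give the bound. The Euler characteristic is zero, so $N$ is even. □

The cohomology of this space is classical (Feder, 1972). The number 220 in the next theorem is that of Nakano (2022); see the Appendix for a proof.

**Theorem 3.2.** *For $n\ge10$ and generic data, $f$ has exactly 220 critical pairs on the complexification of $\mathcal E$, all nondegenerate.*

**Corollary 3.1.** *Every $Q\in\mathcal W$ has at most 220 nondegenerate critical pairs on $\mathcal E$. If it has 220, then it is Morse.*

**Proof:** Nondegenerate critical points persist under perturbation. By the proof of Lemma 2.1, $Q|_{\mathcal E}$ is, up to an additive constant, a limit of multiples of generic costs. This gives the bound.

Suppose that there are 220 nondegenerate pairs and also a degenerate critical point. By homogeneity we may assume that this point is $E_0$. Then $Q+tQ_0$ has 221 nondegenerate pairs for small $t>0$, a contradiction. □

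### 3.3. Intermediate Values

**Lemma 3.2.** *If two Morse functions in $\mathcal W$ have $N'$ and $N''$ critical pairs, then every even number between $N'$ and $N''$ is attained by a Morse function in $\mathcal W$.*

**Proof:** Near $E$, write $\mathcal E$ as a graph over its tangent space,

$$\xi\mapsto E+\xi+\tfrac12B(\xi,\xi)+\cdots,$$

where $B$ takes normal values. Note that $E$ itself is a normal vector. Fix a tangent vector $\xi\neq0$. The first derivative along $\eta'$, the second derivative along $(\xi,\eta)$ and the third derivative along $\xi$ are functionals on $\mathcal W$. Up to constant factors, their biquadratic forms are

$$[E][\eta'],\qquad [\xi][\eta]+[E][B(\xi,\eta)],\qquad [\xi][B(\xi,\xi)]+[E][C] \tag{3}$$

for some matrix $C$.

Reduce (3) modulo the irreducible polynomial $[E]$, which does not divide $[\xi]$. We find that the requirements "$E$ is critical and $\xi$ is in the kernel of the Hessian" are ten independent linear conditions on $Q$. The vanishing of the third derivative is an eleventh, unless $B(\xi,\xi)\in\mathbb RE$. In particular, the non-Morse functions form a semialgebraic set of dimension at most $5+4+26=35$.

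Call $\xi$ *special* if $\det\xi=0$ or $B(\xi,\xi)\in\mathbb RE$. At $E_0$, the tangent vectors are the matrices with skew-symmetric upper left $2\times 2$ block and $\xi_{33}=0$. The equation $\det E=0$ gives $B(\xi,\xi)_{33}=2(\xi_{13}\xi_{31}+\xi_{23}\xi_{32})$. So the special directions form a proper algebraic subset of the projectivized tangent space.

The functions with a special kernel vector thus form a set of dimension at most $5+3+26=34$. Those with vanishing third derivative along a nonspecial kernel vector form a set of dimension at most $5+4+25=34$. Discard both sets. A real cubic form has a nontrivial zero on every plane, so any kernel of dimension two or more contains a special vector. All remaining degenerate critical points therefore have a one-dimensional kernel with nonzero third derivative along it.

We claim that the remaining functions with two degenerate pairs also form a set of dimension at most 34. Otherwise there is a smooth hypersurface of such functions on which the two points $E\ne\pm E'$ depend smoothly on $Q$. Let $\xi,\xi'$ be their kernel vectors. Differentiate the critical point equations along the hypersurface, and pair them with $\xi$ and $\xi'$. This shows that both $[E][\xi]$ and $[E'][\xi']$ annihilate the tangent hyperplane, so they are proportional. Unique factorization gives $\xi\in\mathbb RE'$. Then $\xi$ is special, a contradiction.

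A generic segment joining neighborhoods of the two given functions misses all these sets of codimension two, and contains finitely many non-Morse functions. Each of these has a single degenerate pair. Near each of its two points, a small perturbation has at most two critical points. Hence $N$ changes by at most two at a time, and it stays even. □

## 4. The Extremal Costs

We repeatedly use a standard consequence of the implicit function theorem. Let $F$ have a nondegenerate critical manifold $\mathcal C$. Then every nondegenerate critical point of $G|_{\mathcal C}$ continues to a nondegenerate critical point of $F+tG$ for small $t>0$. The index is preserved if $F$ is minimal along $\mathcal C$. If $F$ is Morse–Bott on a compact manifold and $G$ is Morse on every critical manifold, there are no other critical points.

### 4.1. A Cost with Twelve Critical Pairs

**Theorem 4.1.** *For all sufficiently large $n$ there are noise-free data whose cost is Morse of type $(1,2,3,3,2,1)$.*

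**Proof:** Let $u$ be a unit vector with $u^\top E=0$. The map $E\mapsto\pm u$ is a submersion onto $\mathbb{RP}^2$, and $|r_3|^2=1-u_3^2$. Thus $|r_3|^2$ is Morse–Bott with critical manifolds

$$\mathcal C_0=\{r_3=0\},\qquad \mathcal C_1=\{u_3=0\}.$$

We construct a perturbation with eight critical pairs on $\mathcal C_1$ and four on $\mathcal C_0$.

*Step 1: the manifold $\mathcal C_1$.* Its points are $E=as^\top+e_3t^\top$, where $a\perp e_3$ is a unit vector and $s,t$ are orthonormal. The triples $(a,s,t)$ form a double cover of $\mathcal C_1$. Put

$$G_1=E_{31}(E_{11}-E_{22})-E_{32}(E_{12}+E_{21}),\qquad G_2=E_{31}E_{32}+2E_{31}E_{33}.$$

Both forms belong to $\mathcal W_0$ and vanish on $\mathcal C_0$. Writing $\hat a=a_1+ia_2$, and likewise for $s$ and $t$, we have $G_1=\operatorname{Re}(\hat a\hat s\hat t)$. This is invariant under the free circle action that multiplies $(\hat a,\hat s,\hat t)$ by $(e^{-2i\varphi},e^{i\varphi},e^{i\varphi})$.

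Each orbit meets the slice $\hat a=1$ transversally in two points. On this slice

$$G_1=\tfrac12\left(w_+^\top Tw_+-w_-^\top Tw_-\right),\qquad w_\pm=\frac{t\pm s}{\sqrt2},\qquad T=\operatorname{diag}(1,-1,0).$$

This is a Morse function of the orthonormal pair $w_\pm$. Its 24 critical points are the pairs of signed coordinate vectors (Brockett, 1991). Hence $G_1$ is Morse–Bott with twelve critical circles.

On four of these circles $t=(\cos\varphi,\sin\varphi,0)$. There $G_2=\frac12\sin2\varphi$ has four nondegenerate critical points. On the other eight, $t=(\cos\varphi,\sin\varphi,\pm1)/\sqrt2$. There $G_2=\frac14\sin2\varphi\pm\cos\varphi$ has two. So for small $\delta>0$, the form $G=G_1+\delta G_2$ is Morse on the cover with 32 critical points. These give eight pairs on $\mathcal C_1$.

*Step 2: the manifold $\mathcal C_0$.* Its points are $E=E_0R$ with $R\in SO_3$. Let $R=R_z(\alpha)R_y(\theta)R_z(\beta)$ in Euler angles, and put $\omega=\alpha+\beta$. The form

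$$H_\nu=H_0+\nu(E_{11}E_{13}+E_{21}E_{23})\in\mathcal W$$

restricts to

$$1-\cos^4(\theta/2)\cos2\omega+\tfrac\nu2\sin2\theta\cos\beta .$$

Let $\nu>0$ be small. There are no critical points with $\theta\in\{0,\pi\}$, as one sees by taking $\beta=0$ and differentiating in $\theta$. For $0<\theta<\pi$ the critical point equations are

$$\sin2\omega=0,\qquad \sin2\theta\sin\beta=0,$$
$$2\cos^3(\theta/2)\sin(\theta/2)\cos2\omega+\nu\cos2\theta\cos\beta=0.$$

The first and last equations force $\theta$ to be near $0$ or $\pi$. Therefore $\sin\beta=0$ and $\cos2\omega\cos\beta=-1$, and

$$\frac{2\cos^3(\theta/2)\sin(\theta/2)}{\cos2\theta}=\nu .$$

The left side is asymptotic to $\theta$ at $0$ and to $(\pi-\theta)^3/4$ at $\pi$. So there are exactly two roots, both simple. Each gives four critical points, with diagonal nonsingular Hessian. Thus $H_\nu$ is Morse on $\mathcal C_0$ with four critical pairs.

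The minimizers of $H_0$ on $\mathcal C_0$ are $\pm E_0$. So $H_\nu$ has a minimizer $E_0R_\nu$ with $R_\nu\to I$ as $\nu\to0$. By the Lagrange multiplier rule there are numbers $\Lambda_{ij}\to0$ such that

$$H(E)=H_\nu(ER_\nu)-\sum_{i,j\le2}\Lambda_{ij}\,r_i^\top r_j$$

belongs to $\mathcal W_0$. This form is also Morse on $\mathcal C_0$ with four critical pairs, and it tends to $H_0$. By Lemma 2.2 we can fix $\nu$ so that $|r_3|^2+H$ is interior to $\mathcal K_0$.

*Step 3: combining the two.* Fix $\tau>0$ so small that $G+\tau H$ is still Morse on $\mathcal C_1$ with eight critical pairs. For large $K$, the form

$$Q=K|r_3|^2+G+\tau H$$

is Morse with twelve critical pairs. The substitution $r_3\mapsto\sqrt{\tau/K}\,r_3$ maps each of $\mathcal K_0$ and $\mathcal W_0$ onto itself. It takes $Q$ to $\tau(|r_3|^2+H)+O(K^{-1/2})$. Hence $Q\in\mathcal K_0$ for large $K$. Lemma 2.1 and Theorem 3.1 complete the proof. □

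### 4.2. A Cost with 220 Real Critical Pairs

Let $\mathbf 1=(1,1,1)^\top$ and $X=I+\epsilon\mathbf 1\mathbf 1^\top$, where $\epsilon>0$ is small. The columns of $X$ are $x_i=e_i+\epsilon\mathbf 1$, and

$$X^\top X=I+\gamma\mathbf 1\mathbf 1^\top,\qquad \gamma=2\epsilon+3\epsilon^2.$$

With $(\mu_1,\mu_2,\mu_3)=(1,2,3)$, define

$$\ell_i=x_i^\top Ee_i,\qquad h=\sum_{i=1}^3\ell_i^2,\qquad g=\sum_{i=1}^3\mu_i(\mathbf 1^\top Ee_i)^2. \tag{4}$$

Our example is $h+\delta g$ with $0<\delta\ll\epsilon$. Its critical points come from two sources: the critical points of $h$ with $h>0$, and those of $g$ on the zero set $\Sigma=\{\ell=0\}\subset\mathcal E$.

In the expansions below, the remainders are analytic in the square root of the small parameter and in the rescaled coordinates, near the points considered. They may therefore be differentiated, and the implicit function theorem applies.

**Lemma 4.1.** *For small $\epsilon>0$, the function $h$ has at least 100 nondegenerate critical pairs with $h>0$.*

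**Proof:** We first find 58 pairs at $\epsilon=0$. By (2), we then have

$$h=\sum_iE_{ii}^2=\sum_j(p_j^2-q_j^2)^2.$$

Take unit vectors $p,q$ with disjoint supports, such that the nonzero entries of each have equal absolute values. Such a pair is critical for $h$ on $S^3\times S^3$.

The Hessian splits into two blocks. It is positive definite on variations of $p$ and $q$ within their own supports, and negative definite on variations outside them. The linearized constraint $p^\top\dot q+q^\top\dot p=0$ involves only the second block. So the critical point is nondegenerate on $\mathcal E$.

The support sizes $(1,1)$, $(1,2)$, $(2,2)$ and $(1,3)$ give $6$, $24$, $12$ and $16$ unordered pairs of lines. These 58 critical pairs persist for small $\epsilon$, with $h$ bounded away from zero.

We now find 42 pairs at which $h>0$ tends to zero with $\epsilon$. For $d\in S^2$ put $D=\operatorname{diag}(d)$ and

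$$\Phi(E,d)=d^\top\ell(E)=\operatorname{tr}\big((XD)^\top E\big).$$

Suppose that $XD$ has distinct singular values, and let $\sigma_1,\sigma_2$ be two nonzero ones. By Lemma 3.1, we can eliminate $E$ from the critical point equations of $\Phi$, which leaves $\sigma_1-\sigma_2$. Eliminating $d$ instead leaves $\pm|\ell(E)|$. Both eliminations preserve nondegeneracy. Hence a nondegenerate critical point on $\mathbb{RP}^2$ of

$$\psi(d)=(\sigma_1-\sigma_2)^2/|d|^2$$

gives a nondegenerate critical pair of $h$, at which $h=\psi$ and $\ell(E)$ is proportional to $d$.

Let $s_k$ be the elementary symmetric polynomials. The principal minors of $DX^\top XD$ give

$$s_k(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(1+k\gamma)\,s_k(d_1^2,d_2^2,d_3^2),\qquad k=1,2,3. \tag{5}$$

For $d=(1,1,b)$, one singular value is $1$ and the other two satisfy

$$(\sigma^2-1-2\gamma)\big(\sigma^2-(1+\gamma)b^2\big)=2\gamma^2b^2. \tag{6}$$

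The three are distinct when $0<b\ne1$, and also when $b=0$.

For $0<b\neq1$ it is enough to find nondegenerate critical points along this line. Indeed, by (5), the singular values are related by a local diffeomorphism to the variables

$$m=d_1^2+d_2^2,\qquad \zeta=(d_1^2-d_2^2)^2,\qquad d_3.$$

The function $\psi=(1+\gamma)(\sigma_1-\sigma_2)^2/\sum\sigma_a^2$ has nonzero derivative in $\sigma_3$. So its differential in $(m,\zeta,d_3)$ is nonzero. If $\partial\psi/\partial d_3=0$ at $\zeta=0$, homogeneity gives $\partial\psi/\partial m=0$, and therefore $\partial\psi/\partial\zeta\ne0$. This gives nondegeneracy across the line.

(i) Let $\sigma_1,\sigma_2$ be the two solutions of (6). Then

$$\psi=\frac{1+2\gamma+(1+\gamma)b^2-2\sqrt{1+3\gamma}\,b}{2+b^2}=\frac{(b-1)^2+2\epsilon(b-1)(b-2)+O(\epsilon^2)}{2+b^2}.$$

This has a nondegenerate minimum at $b=1+\epsilon+O(\epsilon^2)$.

(ii) Put $b=1+\sqrt\gamma\,s$ with $s\ne0$. Equation (6) has a solution with $\sigma_1^2=1+2\gamma-\gamma^{3/2}/s+O(\gamma^2)$. Taking $\sigma_2=1$, we get

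$$\psi=\frac{\gamma^2}3\Big(1-\sqrt\gamma\Big(\frac1s+\frac{2s}3\Big)+O(\gamma)\Big).$$

There are two nondegenerate critical points, near $s=\pm\sqrt{3/2}$.

(iii) At $d=(1,1,0)$ take $\sigma_1=\sqrt{1+2\gamma}$ and $\sigma_2=1$. The symmetries $d_3\mapsto-d_3$ and $d_1\leftrightarrow d_2$ make this point critical, with diagonal Hessian. Along $d_3=0$ we have

$$\psi=1+\gamma-2\sqrt{1+2\gamma}\,d_1d_2/|d|^2,$$

which has a nondegenerate minimum there. Along $(1,1,b)$, equation (6) gives

$$\psi=\psi(1,1,0)\Big(1-\big(\tfrac12+O(\gamma)\big)b^2+O(b^4)\Big).$$

So this critical point is nondegenerate too.

The singular values are invariant under signed permutations of $d$. The three points in (i) and (ii) have twelve images each in $\mathbb{RP}^2$, and the point in (iii) has six. These 42 points are distinct, and so are the corresponding pairs $\pm E$. □

**Lemma 4.2.** *For small $\epsilon>0$ there are at least 120 pairs in $\Sigma$ at which $d\ell$ has rank three and $g|_\Sigma$ has a nondegenerate critical point. At least 28 of them are local minima.*

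**Proof:** Write a left null vector of $E$ as $u=X\lambda$, and assume for now that $\lambda_1\lambda_2\lambda_3\ne0$. The equations $\ell_i=0$ say that the columns of $E$ are

$$Ee_i=t_i\,(u\times x_i)/|u|$$

for some scalars $t_i$. The vectors $u\times x_i$ are pairwise independent. Thus the remaining condition $EE^\top=I-uu^\top/|u|^2$ is a nonsingular linear system for $t_1^2,t_2^2,t_3^2$.

Let $(i,j,k)$ run over the cyclic permutations of $(1,2,3)$. Evaluate this condition on $x_j,x_k$, using $(\det X)^2=1+3\gamma$ and $u^\top x_j=\lambda_j+\gamma\mathbf 1^\top\lambda$. The result is

$$t_i^2=T_i(\lambda):=1-\kappa\,\frac{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)}{\lambda_j\lambda_k},\qquad \kappa=\frac\gamma{1+3\gamma}. \tag{7}$$

The differential $d\ell$ has rank three wherever the three equations (7) in $(\lambda,t)$ have independent differentials. This holds if all $T_i>0$. It also holds if one $T_i$ vanishes with nonzero differential and the other two are positive.

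Since $\mathbf 1^\top(u\times x_i)=\lambda_k-\lambda_j$, the restriction of $g$ to $\Sigma$ is

$$\tilde g(\lambda)=\frac{P(\lambda)+\kappa V(\lambda)\sum_i(\mu_j-\mu_k)/\lambda_i}{|\lambda|^2+\gamma(\mathbf 1^\top\lambda)^2}, \tag{8}$$

where

$$P=\sum_i\mu_i(\lambda_j-\lambda_k)^2,\qquad V=(\lambda_1-\lambda_2)(\lambda_2-\lambda_3)(\lambda_3-\lambda_1).$$

A nondegenerate critical point of $\tilde g$ on $\mathbb{RP}^2$ with all $T_i>0$ gives four critical pairs, through the signs of the $t_i$.

We distinguish six families. Each of (b)–(f) occurs three times, by cyclic permutation of the indices, including those of $\mu$. Below, "const" may depend on $\kappa$.

(a) At $\kappa=0$ we have $\tilde g=P/|\lambda|^2$. The form $P$ has eigenvalues $0$ and $6\pm\sqrt3$. Its eigenvectors have no zero entry, because the $\mu_i$ are distinct. They give three critical points, one of them a minimum. Here $T_i\to1$.

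(b) Put $\lambda=(\cos\theta,\sin\theta,\sqrt\kappa\,s)$ and $P_0(\theta)=P(\cos\theta,\sin\theta,0)$. Then

$$\tilde g=P_0(\theta)-\sqrt\kappa\,(\alpha s+\beta/s)+O(\kappa),$$

where

$$\alpha=2(\mu_2\lambda_1+\mu_1\lambda_2),\qquad \beta=(\mu_1-\mu_2)\lambda_1\lambda_2(\lambda_1-\lambda_2).$$

The positive function $P_0$ has two nondegenerate critical points modulo $\pi$. At both, the eigenvector equations give

$$(\mu_1-\mu_2)\lambda_1\lambda_2=\mu_3(\lambda_1^2-\lambda_2^2)\neq0,\qquad \alpha=2P_0\cdot(\lambda_1+\lambda_2).$$

Hence $\alpha\beta=2\mu_3P_0\cdot(\lambda_1^2-\lambda_2^2)^2>0$, and the roots $s=\pm\sqrt{\beta/\alpha}$ are real. Apply the implicit function theorem to $(\partial_\theta\tilde g,\ \kappa^{-1/2}\partial_s\tilde g)$. This gives four nondegenerate critical points, one of them a minimum. Again $T_i\to1$.

(c) Put $\lambda=(1+\kappa r,\,1-\kappa r,\,\kappa s)$. Then

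$$\tilde g=\text{const}-\kappa\big((\mu_1-\mu_2)\,r\,(1+1/s)+(\mu_1+\mu_2)s\big)+O(\kappa^2).$$

There is a nondegenerate saddle near $s=-1$, $r=(\mu_1+\mu_2)/(\mu_1-\mu_2)$. Again $T_i\to1$.

(d) Put $\lambda=(\kappa s,\,\kappa sr,\,1)$ and $\varphi(r)=(\mu_2-\mu_3)r+(\mu_1-\mu_3)/r$. Then

$$\tilde g=\text{const}+\kappa\big(\varphi(r)-2s(\mu_1r+\mu_2)\big)+O(\kappa^2).$$

There is a nondegenerate saddle near $r=-\mu_2/\mu_1$, $s=\varphi'(r)/(2\mu_1)$. Here $s\ne0$, since $\varphi'(r)$ equals $-1/2$, $14/9$ and $-10$ for the three cyclic orders. We have $T_1,T_2\to1$. Also $T_3\sim-1/(\kappa s^2r)$, which is positive.

(e) Put $\lambda=(\sqrt\kappa\,r,\,\sqrt\kappa\,s,\,1)$. Then $T_1,T_2\to1$ and $T_3=1-1/(rs)+O(\sqrt\kappa)$. Near $T_3=0$ we use $(r,t_3)$ as coordinates on $\Sigma$, and find

$$g=\text{const}-2\sqrt\kappa\Big(\mu_2r+\frac{\mu_1}{r(1-t_3^2)}\Big)+O(\kappa).$$

There are nondegenerate critical points at $t_3=0$ with $r$ near $\pm\sqrt{\mu_1/\mu_2}$. The one with $r<0$ is a minimum. Each gives two pairs, through the signs of $t_1$ and $t_2$.

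(f) The last family is found directly. At $\epsilon=0$, the set $\Sigma$ contains the torus

$$E=\begin{bmatrix}0&0&b_1\\0&0&b_2\\c_1&c_2&0\end{bmatrix},\qquad |b|=|c|=1.$$

On it, $g=\mu_1c_1^2+\mu_2c_2^2+\mu_3(b_1+b_2)^2$ has eight nondegenerate critical pairs, two of them minima. At all of them $b_1^2=1/2$ and $c_1^2\in\{0,1\}$.

A diagonal matrix $D=\operatorname{diag}(d)$ is normal to $\mathcal E$ at $E$ exactly when $DE^\top$ and $E^\top D$ are symmetric. This means that $d_ic_i=d_3b_i$ and $d_ib_i=d_3c_i$ for $i=1,2$. As $b_i^2\ne c_i^2$, it forces $D=0$. So $d\ell$ has rank three, and the eight pairs persist for small $\epsilon$.

The points in (a)–(e) are distinguished by $\lambda$ and the signs of the $t_i$. As $\epsilon\to0$, they tend to matrices with $|E_{ij}|=|E_{ji}|$ for all $i,j$, whereas the points in (f) do not. All these points are therefore distinct, and the count is as follows.

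| Family | (a) | (b) | (c) | (d) | (e) | (f) | Total |
|---|---|---|---|---|---|---|---|
| Critical pairs | 12 | 48 | 12 | 12 | 12 | 24 | 120 |
| Local minima | 4 | 12 | 0 | 0 | 6 | 6 | 28 |

This proves the lemma. □

**Theorem 4.2.** *For all sufficiently large $n$ there is a scene of $n$ points and a pair of cameras in pure forward translation with the following properties.*

(i) *All points lie in front of both cameras, within $55^\circ$ of the optical axis.*

(ii) *The cost of the exact image points is Morse with 220 real critical pairs.*

(iii) *This cost vanishes only at the true pair $\pm E_*$, and it has at least 27 other pairs of local minima.*

**Proof:** Fix $\epsilon$ as in Lemmas 4.1 and 4.2, and let $\delta>0$ be small. The 100 pairs of Lemma 4.1 persist as critical pairs of $h+\delta g$. Near the 120 pairs of Lemma 4.2, the set $\Sigma$ is a nondegenerate manifold of minima of $h$. So these pairs also continue, with their indices. By Corollary 3.1, $h+\delta g$ is Morse with $N=220$ and $N_0\ge28$.

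Consider two cameras with parallel frames, such that a point with coordinates $m$ in the second has coordinates $m+\mathbf 1$ in the first. The point $m=e_i/\epsilon$ is seen in the directions $(x_i,e_i)$. For small $\eta>0$, the point $m=\eta e_i$ is seen in directions close to $(\mathbf 1,e_i)$. These are the six correspondences in (4).

Rotate both frames so that the optical axis is along $\mathbf 1$, which does not affect the type. All six points have positive depth, and their angles to the axis are at most $\arccos(1/\sqrt3)<55^\circ$. Realize the weights by repeating the points, as in Lemma 2.1.

Finally, move the scene points slightly into general position. The type is unchanged. The epipolar equations of eight or more generic scene points determine $E_*$ up to scale (Longuet-Higgins, 1981), which gives (iii). □

### 4.3. The Possible Numbers of Critical Points

The preceding results combine into our main theorem.

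**Theorem 4.3.** *If the cost (1) is Morse, then its number of critical pairs belongs to*

$$\{12,14,16,\dots,218,220\}.$$

*For all sufficiently large $n$, each of these numbers occurs on a nonempty open set of data. The numbers 12 and 220 occur for noise-free data.*

**Proof:** Theorem 3.1 and Corollary 3.1 give the restriction. Theorems 4.1 and 4.2 give the two extremes. Lemma 3.2 supplies all intermediate values in $\mathcal W$, and Lemma 2.1 realizes them by data. □

## 5. Conclusions

We have determined the possible numbers of real critical points of the algebraic epipolar cost, under the assumption that the cost is Morse. With $E$ and $-E$ counted once, the results are as follows.

- There are always at least ten saddle points, distributed over the indices $1,2,3,4$ as at least $2,3,3,2$. For large $n$, noise-free data can attain all these bounds at once.
- Nakano's bound of 220 is sharp for large $n$, already for noise-free images of a scene in front of both cameras. Every even number from 12 to 220 occurs for some data.
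- A noise-free cost can have 28 local minima, compared with at most ten isolated solutions of the five-point problem.

The examples are extremal and need not be typical, since their correspondences form clusters of very different sizes. We have not determined the least $n$ for which they exist, or the largest possible number of local minima. We also do not know whether the value 12 can be attained by a scene lying in front of both cameras.

## Appendix

### A.1. Proof of Theorem 3.2

We use the logarithmic Chern class method of Catanese et al. (2006). Data are regarded as points of $(\mathbb C^4)^n$. Generic conditions on such data also hold for generic real data.

*Nondegeneracy.* Let $E$ be a point of the complexified manifold $\mathcal E_{\mathbb C}$ and $\xi\neq0$ a tangent vector there. The polynomial $[E][\xi]$ is nonconstant on the space $\mathbb C^4$ of single correspondences. Its critical set thus has dimension at most three.

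The pairs $(E,\mathbb C\xi)$ depend on nine parameters, and $9+3n<4n$. So for generic data, no such critical set contains all $n$ correspondences. Since $Df(E)\xi$ is the mean of $[E][\xi]$ over the correspondences, this says that the differential of $f$, as a function of the data and $E$, is transverse to the zero section. By Sard's theorem, all critical points are nondegenerate for generic data.

*Compactification.* Put

$$Y=\{(p,q)\in\mathbb P^3\times\mathbb P^3\mid p^\top q=0\},$$
$$D_1=Y\cap\{p^\top p=0\},\qquad D_2=Y\cap\{q^\top q=0\},$$

and $Y^\circ=Y\setminus(D_1\cup D_2)$. By (2), both $Y^\circ$ and $\mathcal E_{\mathbb C}$ are unramified double covers of $\mathcal E_{\mathbb C}/\{\pm1\}$. It therefore suffices to find 440 critical points on $Y^\circ$. There

$$f=\frac{F(p,q)}{(p^\top p)(q^\top q)},$$

where $F$ is the quadratic form (1) evaluated at $A=\rho(pq^\top+qp^\top)$.

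The matrix $\rho^{-1}(e_3e_3^\top)$ has rank four, whereas $pq^\top+qp^\top$ has rank one or two. Hence $[A]^2$ is nonconstant on $\mathbb C^4$ for every point of $Y$. Let $M\to Y$ be any fixed morphism from a smooth variety of dimension at most five. The same dimension count, now with $5+3n<4n$, shows that the pullback of $F$ to $M$ has a smooth zero divisor for generic data. In particular, $f$ has no critical zeros on $Y^\circ$.

Choose a smooth projective compactification of $Y^\circ$ that maps to $Y$ and has a simple normal crossing boundary. By the preceding paragraph, the divisor $H=\{F=0\}$ on it is smooth and transverse to all boundary strata. The form $d\log f$ has a nonzero residue along $H$ and along each boundary component. As a section of the logarithmic cotangent bundle, it therefore has no zeros on these divisors.

Its zero set is thus a compact subvariety of the affine variety $Y^\circ\setminus H$, and so is finite. The number of zeros is the top Chern number of that bundle, which equals $-\chi(Y^\circ\setminus H)$.

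*Euler characteristics.* Two points of the quadric $p^\top p=0$ are orthogonal exactly when they lie on a common line of the quadric. So $D_1\cap D_2$ is the union of two copies of $Z=(\mathbb P^1)^3$, meeting in the diagonal $\Delta=(\mathbb P^1)^2$.

Let $a,b$ be the hyperplane classes of the two factors $\mathbb P^3$, and put $\omega=a+b$. The class $\omega$ has multidegree $(2,1,1)$ on $Z$ and $(2,2)$ on $\Delta$. The varieties $Y$ and $D_1$ have classes $\omega$ and $2a\omega$, and adjunction gives

$$c(Y)=\frac{(1+a)^4(1+b)^4}{1+\omega},\qquad c(D_1)=\frac{c(Y)}{1+2a}.$$

For each of these smooth varieties $M$, the divisor $H$ is smooth of class $2\omega$. Hence

$$\chi(M\setminus H)=\sum_k(-2)^k\int_Mc(M)\,\omega^k .$$

| $M$ | $\int_M c(M)\,\omega^k$ for $k=0,1,\dots$ | $\chi(M\setminus H)$ |
|---|---|---|
| $Y$ | 12, 36, 68, 84, 60, 20 | $-140$ |
| $D_1$, $D_2$ | 12, 28, 44, 44, 20 | $100$ |
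| $Z$ | 8, 16, 20, 12 | $-40$ |
| $\Delta$ | 4, 8, 8 | $20$ |

Inclusion–exclusion now gives

$$\chi(Y^\circ\setminus H)=-140-2\cdot100+\big(2\cdot(-40)-20\big)=-440.$$

So there are 440 critical points, forming 220 pairs. □

## References

Brockett, R.W. 1991. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*, 146:79–91.

Catanese, F., Hoşten, S., Khetan, A., and Sturmfels, B. 2006. The maximum likelihood degree. *American Journal of Mathematics*, 128(3):671–697.

Chiuso, A., Brockett, R., and Soatto, S. 2000. Optimal structure from motion: Local ambiguities and global estimates. *International Journal of Computer Vision*, 39(3):195–228.

Demazure, M. 1988. Sur deux problèmes de reconstruction. Technical Report 882, INRIA.

Drusvyatskiy, D., Lee, H.-L., Ottaviani, G., and Thomas, R.R. 2017. The Euclidean distance degree of orthogonally invariant matrix varieties. *Israel Journal of Mathematics*, 221:291–316.

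Faugeras, O.D. and Maybank, S. 1990. Motion from point matches: Multiplicity of solutions. *International Journal of Computer Vision*, 4(3):225–246.

Feder, S. 1972. The reduced symmetric product of projective spaces and the generalized Whitney theorem. *Illinois Journal of Mathematics*, 16:323–329.

Fløystad, G., Kileel, J., and Ottaviani, G. 2018. The Chow form of the essential variety in computer vision. *Journal of Symbolic Computation*, 86:97–119.

Helmke, U., Hüper, K., Lee, P.Y., and Moore, J. 2007. Essential matrix estimation using Gauss-Newton iterations on a manifold. *International Journal of Computer Vision*, 74(2):117–136.

Kozhasov, K. 2018. On fully real eigenconfigurations of tensors. *SIAM Journal on Applied Algebra and Geometry*, 2(2):339–347.

Longuet-Higgins, H.C. 1981. A computer algorithm for reconstructing a scene from two projections. *Nature*, 293:133–135.

Ma, Y., Košecká, J., and Sastry, S. 2001. Optimization criteria and geometric algorithms for motion and structure estimation. *International Journal of Computer Vision*, 44(3):219–249.

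Nakano, G. 2022. Solution space analysis of essential matrix based on algebraic error minimization. In *Proceedings of the European Conference on Computer Vision*.

Vedaldi, A., Guidi, G., and Soatto, S. 2007. Moving forward in structure from motion. In *Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition*.
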